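\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Consistency for the Robust Identification of Gene-Environment Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gene-environment (G$\times$E) interactions that affect prognosis often have to be identified from censored and contaminated data. Chai and coauthors combined an exponential squared loss, Kaplan-Meier weights, and a Lasso penalty. Their main theorem states that the important effects are retained with an exponentially small failure probability. In this study, we prove the bound with one elementary martingale and a comparison of objective values. No oracle estimator, Karush-Kuhn-Tucker (KKT) argument, or irrepresentable condition is used. The printed statement is false without a restriction on the penalty level. For fixed sets of important effects, we add only that the penalty level lies below a constant, and we obtain a stronger bound from fewer assumptions. Growing sets require a uniform identifiability condition, as a counterexample shows. Effects that shrink at the rate of the penalty level are also covered, provided the covariates are bounded and the censoring satisfies a moment condition.
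\end{abstract}

\section*{Introduction}

The course of a complex disease can depend on genetic (G) factors, on environmental (E) factors, and on their interactions. When there are many genes, a common strategy is to fit one small regression model per gene. Survival times are censored and sometimes misrecorded, so the fit should be robust. \citet{chai2015} proposed such a method by combining the loss of \citet{wang2013} with the weights of \citet{stute1993} and a Lasso penalty. Their Theorem~2 is a sure screening statement in the sense of \citet{fan2008}: it bounds the probability that an important effect is estimated as zero.

The original argument proceeds in two stages. (a) An oracle estimator is constructed on the true support, and its error is bounded by Taylor expansion. (b) A second expansion and an irrepresentable condition show that this estimator satisfies the KKT conditions. The argument has two gaps. It uses the normal limit of a weighted score as a finite-sample tail bound. It also passes from the KKT conditions to a global maximum by concavity, which the objective does not have in general. Our remarks refer to the 2015 preprint; we have not examined the proofs in the journal version \citep{chai2017}.

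In related work on a joint model, \citet{zhang2020} assume sub-Gaussian tails for the weighted score and Hessian. Exponential bounds for the Kaplan-Meier curve are given by \citet{dinwoodie1993} and \citet{bitouze1999}, and more recently by \citet{cui2026}. The work closest to our probability estimates is \citet{goldberg2019}, who bounds weighted sums with covariates and applies the bounds to risk minimization. His results rest on the inequality of \citet{bitouze1999}. They require a bounded event time and a positive probability of being at risk at its upper end point, which are not assumed here.

Our goal is a short proof that derives the tail bounds it needs. The theorem concerns only missed effects, so it suffices to show that the global maximizer is close to its population counterpart. We do this by comparing objective values, following \citet{wald1949}. For the weights, we run the redistribution algorithm of \citet{efron1967} conditionally on the complete data. Each censoring then removes a uniformly chosen subject, which gives a martingale like the one for sampling without replacement \citep{serfling1974}. Writing a weighted sum as a complete-data mean plus a censoring martingale goes back to \citet{robins1992}, and \citet{li2021} condition on all event times to study the logrank test. The discrete form used here needs no counting process theory.

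\section*{Identification of interactions under censoring}

\subsection*{Data and model settings}

Let $T$ and $C$ be the log event and censoring times, $X\in\mathbb R^q$ the E variables, and $Z=(Z_1,Z_2,\ldots)$ the G variables. Their joint law and $q\ge1$ are fixed. The first $p$ genes are analyzed, and $p$ may grow with the sample size $n$. Put $Y=\min(T,C)$, $\delta=1\{T\le C\}$, and $G(t)=\Pr(C\ge t)$. The working model for gene $j$ regresses $T$ on
\[
U_j=(1,X^\top,Z_j,Z_jX^\top)^\top\in\mathbb R^d,\qquad d=2q+2 .
\]
The observations $(y_i,\delta_i,x_i,z_i)$ are listed by increasing $y_i$. At ties, events precede censorings, as usual, and tied censorings are ordered at random. Write $u_{i,j}$ for the value of $U_j$ in subject $i$.

\subsection*{Penalized identification and its consistency}

\noindent{\bf Loss function} Fix $\theta>0$ and let $\phi(x)=\exp(-x^2/\theta)$, so that $0<\phi\le1$ and $|\phi'|\le\theta^{-1/2}$. The Kaplan-Meier weights are
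\[
\omega_i=\frac{\delta_i}{n-i+1}\prod_{l<i}\Big(\frac{n-l}{n-l+1}\Big)^{\delta_l}.
\]
The sample and population criteria are
\[
Q_j(\zeta)=\sum_{i=1}^n\omega_i\,\phi(y_i-u_{i,j}^\top\zeta),\qquad M_j(\zeta)=E\,\phi(T-U_j^\top\zeta).
\]
As in \citet{chai2015}, the marginal coefficient $\zeta_j^M$ is defined as the maximizer of $M_j$, which presupposes that the maximizer is unique.

\medskip
\noindent{\bf Penalized estimation} For $\lambda=\lambda_n>0$, let $\tilde\zeta_j$ be any global maximizer of $Q_j(\zeta)-\lambda\|\zeta\|_1$. Let $\mathcal O$ be a nonempty set of pairs $(j,k)$ with $j\le p$ and $\zeta^M_{j,k}\neq0$. This covers any choice of the gene set $\mathcal O_G\subseteq\mathcal A_G$ and interaction set $\mathcal O_I\subseteq\mathcal A_I$ of \citet{chai2015}. Let $J$ be the set of genes occurring in $\mathcal O$, and define the smallest effect and the failure event by
\[
\beta_{\min}=\min_{(j,k)\in\mathcal O}|\zeta^M_{j,k}|,\qquad
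\mathcal E=\{\tilde\zeta_{j,k}=0\text{ for some }(j,k)\in\mathcal O\}.
\]

\medskip
\noindent{\bf Consistency properties} Theorem~2 of \citet{chai2015} assumes Conditions C1--C4 of the Appendix, $\kappa<1/2$, and an irrepresentable condition with constant $K\in[0,1)$. It asserts that
\begin{equation}\label{claim}
\Pr(\mathcal E)=O\left(p\exp\Big(-\frac{\rho_*^2n^{1-2\kappa}+144q^2n\lambda^2}{36\rho^*}\Big)
+p\exp\Big(-\frac{n\lambda^2(1-K)^2}{2\rho^*(1+K)^2}\Big)\right).
\end{equation}
This cannot hold as printed. A large $\lambda$ can make every estimate zero while the right side tends to zero. We prove the sharper bound
\begin{equation}\label{goal}
\Pr(\mathcal E)=O\left(|J|\exp\Big(-\frac{n\lambda^2}{2\rho^*}\Big)\right),
\end{equation}
which implies \eqref{claim} for every $\kappa$ and $K$. For fixed $\mathcal O$ and arbitrary $p$, the only added hypothesis is $\lambda\le\lambda_0$ for a constant $\lambda_0>0$. This is Theorem~\ref{t1}, which also covers growing sets under a uniformity condition. Theorem~\ref{t2} allows $\beta_{\min}$ to be of order $\lambda$. Statements, proofs, and counterexamples are in the Appendix.

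\section*{Discussion}

The proof of Theorem~\ref{t1} uses only that $\phi$ is nonnegative, bounded, Lipschitz, and vanishing at infinity. It involves no Taylor expansion, and it needs no moments of the covariates and no continuity of the event or censoring distribution. The only probability inequalities it quotes are those of Hoeffding and Ville. When the effects are bounded away from zero, the total number of genes does not enter the bound at all.

The counterexamples show that a restriction on $\lambda$, and uniform separation when $\mathcal O$ grows, cannot be omitted. For effects tending to zero, our result has a limitation: Theorem~\ref{t2} assumes bounded covariates and $E\{1/G(T)\}<\infty$, and we do not claim that these are necessary. Like the original theorem, our results concern global maximizers and make no statement about false positives.

\clearpage
\begin{center}{\Large\bf Appendix}\end{center}

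\section*{Consistency properties}

The conditions of \citet{chai2015} are as follows.
\begin{description}
\item[C1.] Before sorting, the subjects form an i.i.d.\ sample.
\item[C2.] $C$ is independent of $T$, and $\delta$ is independent of $(X,Z)$ given $T$.
\item[C3.] The upper end points of the supports of $T$ and $C$ satisfy $\tau_T<\tau_C$ or $\tau_T=\tau_C=\infty$.
\item[C4.] For each $j$, $\sqrt n\,\nabla Q_j(\zeta_j^M)\to_d N(0,\Sigma_j)$ and $\nabla^2Q_j(\zeta_j^M)\to_p I_j$, with $\Sigma_j$ and $-I_j$ positive definite. The extreme eigenvalues $\rho_*=\min_j\rho_{\min}(-I_j)$ and $\rho^*=\max_j\rho_{\max}(\Sigma_j)$ stay in a compact subset of $(0,\infty)$.
\end{description}
Their irrepresentable condition is $\|(I_j)_{S_j^cS_j}(I_j)_{S_jS_j}^{-1}\|_\infty\le K$, where $S_j$ is the support of $\zeta_j^M$. We do not use it. When $\mathcal O$ changes with $n$, we use the following conditions, each understood uniformly in $n$ and $j\in J$.
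\begin{description}
\item[U.] (i) $\|\zeta_j^M\|_1$ is bounded. (ii) The laws of the $U_j$ are tight. (iii) For each $r>0$ there is $\Delta>0$ such that $M_j(\zeta)\le M_j(\zeta_j^M)-\Delta$ whenever $\|\zeta-\zeta_j^M\|_2\ge r$.
\item[B.] $\|U_j\|_2$ is bounded by a constant, and $\sigma^2=E\{1/G(T)\}<\infty$.
\end{description}

\begin{remark}
Condition U holds automatically for fixed $\mathcal O$, as shown in Step~4 below. Condition B is used only in Theorem~\ref{t2}. Its second part is automatic when $\tau_T<\tau_C$.
\end{remark}

\begin{theorem}\label{t1}
Assume C1--C3. Suppose that $\mathcal O$ is fixed or, more generally, that U holds and $\beta_{\min}$ is bounded away from zero. Then there are constants $\lambda_0,c>0$ such that, uniformly for $n^{-1/2}\le\lambda\le\lambda_0$,
\[
\Pr(\mathcal E)=O(|J|e^{-cn}).
\]
With $\rho^*$ as in C4, the bounds \eqref{goal} and \eqref{claim} hold uniformly for $0<\lambda\le\lambda_0$.
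\end{theorem}

Thus all important effects are retained with probability tending to one if $\log|J|=o(n)$ and $n^{-1/2}\le\lambda\le\lambda_0$. The next result allows the effects to tend to zero.

\begin{theorem}\label{t2}
Assume C1--C4, U, and B. There is a constant $A$ such that \eqref{goal} and \eqref{claim} hold whenever $\beta_{\min}\ge A\lambda$.
\end{theorem}

The proofs use two classical facts. A centered variable $D$ with values in an interval of length $a$ satisfies $Ee^{sD}\le e^{s^2a^2/8}$ \citep{hoeffding1963}. A nonnegative supermartingale with initial mean at most one reaches the level $x$ with probability at most $1/x$ \citep{ville1939}. Since \eqref{goal} is trivial when $n\lambda^2<1$, we assume $\lambda\ge n^{-1/2}$ throughout. For measurable $f$, write
\[
\mu_nf=\sum_{i=1}^n\omega_if(y_i,x_i,z_i),\qquad \mu f=Ef(T,X,Z).
\]

\medskip
\noindent{\bf Proof of Theorem~\ref{t1}}

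\emph{Step 1: a martingale.} The measure $\mu_n$ depends on each subject only through $(Y,\delta,\delta X,\delta Z)$. By C2, this vector has the same law as if $C$ were independent of $(T,X,Z)$. We may therefore assume that independence.

Telescoping gives $\omega_i=\delta_ia_i$, where
\[
a_i=\frac1n\prod_{l<i}\Big(\frac{n-l+1}{n-l}\Big)^{1-\delta_l}
\]
is nondecreasing in $i$. Let $0\le f\le1$. Let $f_i=f(T_i,x_i,z_i)$ be its value at the complete record of the $i$th sorted subject, and let $\bar f_i$ be the average of $f_i,\ldots,f_n$. For $0\le i<n$, put
\[
W_i=\sum_{l\le i}\omega_lf_l+a_{i+1}\sum_{l>i}f_l,\qquad
V_i=\frac1n+\sum_{l\le i}(1-\delta_l)a_{l+1}^2 .
\]
Then $W_0$ is an i.i.d.\ average with mean $\mu f$, and
\begin{equation}\label{inc}
W_i-W_{i-1}=(1-\delta_i)\,a_{i+1}(\bar f_i-f_i).
\end{equation}
Taking $f\equiv1$ gives $W_i\equiv1$. Hence $a_{i+1}\le1/(n-i)$ and $\mu_n1\le1$.

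Condition on the unsorted complete records, and reveal the sorted subjects one at a time. Given the first $i-1$ subjects, the censoring times of the others are exchangeable. The event $\delta_i=0$ says that the smallest of these times lies below the smallest remaining event time, so conditioning on it preserves exchangeability. Given this event, subject $i$ is therefore uniform among those remaining.

Consequently, given the past and $\delta_i$, the increment \eqref{inc} is centered and lies in an interval of length $(1-\delta_i)a_{i+1}$. By Hoeffding's bound, $\exp\{s(\mu f-W_i)-s^2V_i/8\}$ is a supermartingale with initial mean at most one. Ville's inequality with $s=4x/v$ gives, for $x,v>0$,
\begin{equation}\label{azuma}
\Pr\big(W_i\le\mu f-x\text{ and }V_i\le v\text{ for some }i\big)\le e^{-2x^2/v}.
\end{equation}

\emph{Step 2: concentration.} For each $\varepsilon\in(0,1)$ there is $c>0$ such that every $f$ with $0\le f\le1$ satisfies
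\begin{equation}\label{conc}
\Pr(|\mu_nf-\mu f|>\varepsilon)\le4e^{-cn}.
\end{equation}
To prove this, choose $t$ with $\Pr(T>t)\le\varepsilon/2\le\Pr(T\ge t)$. By C2 and C3, $h=\Pr(Y\ge t)>0$. Let $m=\lceil nh/2\rceil$, and form $W_i$ from $f^\circ=f\,1\{T\le t\}$.

By Hoeffding's inequality, the last $m$ subjects all have $y_l\ge t$, except with probability at most $e^{-nh^2/2}$. Any of them with $f_l^\circ\ne0$ then has $T_l\le t\le y_l$, so it is uncensored and $\omega_l=a_l\ge a_{n-m+1}$. Thus $\mu_nf\ge W_{n-m}$. Moreover,
\[
V_{n-m}\le\frac1n+\sum_{k\ge m}\frac1{k^2}\le\frac3m,\qquad \mu f^\circ\ge\mu f-\frac\varepsilon2 .
\]
So \eqref{azuma} yields $\Pr(\mu_nf<\mu f-\varepsilon)\le e^{-nh^2/2}+e^{-nh\varepsilon^2/12}$. The upper tail follows by applying this to $1-f$, because $\mu_n1\le1$.

\emph{Step 3: comparison of objective values.} Assume U. We show that for each $r>0$ there are $\lambda_0,c>0$ such that, uniformly for $j\in J$ and $n^{-1/2}\le\lambda\le\lambda_0$,
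\begin{equation}\label{loc}
\Pr(\|\tilde\zeta_j-\zeta_j^M\|_2\ge2r)=O(e^{-cn}).
\end{equation}
Drop the index $j$. Take $\Delta$ from U(iii) and put $\varepsilon=\Delta/7$. Choose $\lambda_0$ and $R$ such that $\lambda_0\|\zeta^M\|_1\le\varepsilon$ and $\Pr(\|U\|_2>R)\le\varepsilon$. Since $0\le Q\le1$, comparing $\tilde\zeta$ with $0$ and with $\zeta^M$ gives
\[
\|\tilde\zeta\|_1\le1/\lambda\le\sqrt n,\qquad Q(\tilde\zeta)\ge Q(\zeta^M)-\varepsilon .
\]
Take a net of the Euclidean ball of radius $\sqrt n$ with mesh $\min(r,\varepsilon\sqrt\theta/R)$ and $O(n^{d/2})$ points. By \eqref{conc}, outside an event of probability $O(n^{d/2}e^{-cn})$, we have $|Q-M|\le\varepsilon$ on the net and at $\zeta^M$, and $\mu_n1\{\|U\|_2>R\}\le2\varepsilon$.

Let $\zeta$ be a net point nearest to $\tilde\zeta$. Subjects with $\|u_i\|_2\le R$ contribute at most $\varepsilon$ to $|Q(\zeta)-Q(\tilde\zeta)|$, and the others at most $2\varepsilon$. Hence
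\[
M(\zeta)\ge Q(\zeta)-\varepsilon\ge Q(\tilde\zeta)-4\varepsilon\ge Q(\zeta^M)-5\varepsilon\ge M(\zeta^M)-6\varepsilon .
\]
By U(iii), $\|\zeta-\zeta^M\|_2<r$. This proves \eqref{loc}, after decreasing $c$ to absorb the factor $n^{d/2}$.

Taking $2r=\inf_n\beta_{\min}$ and summing over $J$ gives $\Pr(\mathcal E)=O(|J|e^{-cn})$. This implies \eqref{goal} once $\lambda_0$ is decreased so that $\lambda_0^2\le2c\rho^*$.

\emph{Step 4: a fixed $\mathcal O$ satisfies U.} Here $J$ is finite, so only (iii) needs proof, and only for one gene. If it fails, there is a sequence with $M(\zeta_m)\to M(\zeta^M)$ and $\|\zeta_m-\zeta^M\|_2\ge r$. Pass to a subsequence for which the subspace $H=\{u:u^\top\zeta_m\text{ converges}\}$ has the largest possible dimension. Then $|u^\top\zeta_m|\to\infty$ for every $u\notin H$, since otherwise a further subsequence would enlarge $H$.

Let $\zeta$ be any vector with $u^\top\zeta=\lim u^\top\zeta_m$ for all $u\in H$. By dominated convergence,
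\[
M(\zeta^M)=E\big[\phi(T-U^\top\zeta)1\{U\in H\}\big]\le M(\zeta).
\]
So every such $\zeta$ equals the unique maximizer $\zeta^M$. This forces $H=\mathbb R^d$ and $\zeta_m\to\zeta^M$, a contradiction. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{t2}}

\emph{Step 1: a sub-Gaussian form of \eqref{conc}.} We show that, for $0\le f\le1$ and $\varepsilon>0$,
\begin{equation}\label{subg}
\Pr(|\mu_nf-\mu f|>19\varepsilon)\le6e^{-N},\qquad N=n\varepsilon^2/\sigma^2 .
\end{equation}
We may assume $\varepsilon\le1\le N$. Put $g=\varepsilon/\sigma^2$ and $m=\lceil N\rceil$. Since $\sigma^2\ge1$, we have $g\le1$ and $m\le\min(n,2N)$.

Generate each censoring time as $C=\sup\{t:G(t)\ge\xi\}$ from an independent uniform variable $\xi$ on $(0,1)$, and order tied censorings by decreasing $\xi$. Then $\delta=1\{\xi\le G(T)\}$, and $\eta_i=\max\{\xi_i,G(T_i)\}$ is nonincreasing along the sorted list. Set $\eta_0=1$ and
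\[
\Pi_i=\eta_i^m\prod_{l\le i}\Big(1+\frac m{n-l+1}\Big)^{1-\delta_l}.
\]
Condition on the complete records and on the first $i-1$ subjects with their values of $(\delta,\eta)$. The $k=n-i+1$ remaining $\xi$'s are then independent and uniform on $(0,\eta_{i-1})$. If $s\eta_{i-1}$ is the largest remaining $G(T)$, the conditional mean of $\Pi_i/\Pi_{i-1}$ is
\[
s^{k}s^m+\Big(1+\frac mk\Big)\int_s^1x^m\,kx^{k-1}\,dx=1 .
\]
By Ville's inequality, $\Pi_i\le e^m$ for all $i$, except with probability at most $e^{-N}$. For $i\le n-m$,
\[
\frac{(na_{i+1}\eta_i)^m}{\Pi_i}\le\prod_{k=m+1}^n\Big\{\Big(\frac k{k-1}\Big)^m\frac k{k+m}\Big\}
=\Big(\frac nm\Big)^m\prod_{l=1}^m\frac{m+l}{n+l}\le2^m .
\]
The first inequality holds because the left side is a product of some of the factors in braces, each of which is at least one. Thus $a_{i+1}\le2e/(n\eta_i)$ for all $i\le n-m$.

Next, $S=\sum_l(1-\delta_l)(g/\eta_l)^21\{\eta_l\ge g\}$ is, before sorting, a sum of i.i.d.\ terms in $[0,1]$, and
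\[
ES\le ng^2E\int_{G(T)}^1x^{-2}\,dx\le ng^2\sigma^2=N .
\]
Since $e^x\le1+2x$ on $[0,1]$, we have $Ee^S\le e^{2N}$. So $S\le3N$, except with probability at most $e^{-N}$.

Let $i$ be the last index in $\{0,\ldots,n-m\}$ with $\eta_i\ge g$. On the two events just described,
\[
V_i\le\frac1n+\Big(\frac{2e}{ng}\Big)^2\,3N\le\frac{90\sigma^2}n .
\]
Form $W_i$ from $f^\circ=f\,1\{G(T)\ge g\}$. Markov's inequality gives $\mu f^\circ\ge\mu f-\varepsilon$. By \eqref{azuma} with $x=7\varepsilon$, we have $W_i\ge\mu f-8\varepsilon$ outside a third event of probability at most $e^{-N}$.

If $i<n-m$, the term $a_{i+1}\sum_{l>i}f_l^\circ$ of $W_i$ vanishes, because $G(T_l)\le\eta_l<g$ for $l>i$. If $i=n-m$, it is at most $2em/(ng)\le4e\varepsilon<11\varepsilon$. In both cases $\mu_nf\ge\mu f-19\varepsilon$. Applying this also to $1-f$ proves \eqref{subg}.

\emph{Step 2: one Taylor expansion.} Fix $j\in J$ and drop the index. By U(i) and $\beta_{\min}\ge A\lambda$, we can make $\lambda$ smaller than any given constant by taking $A$ large.

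By B, the entries of $\nabla Q(\zeta^M)$ and $\nabla^2Q(\zeta^M)$ are $\mu_n$-integrals of uniformly bounded functions. The corresponding $\mu$-integrals are $\nabla M(\zeta^M)=0$ and $\nabla^2M(\zeta^M)$, and by \eqref{conc} the latter is the limit $I_j$ in C4. Also, $\nabla^2Q$ is Lipschitz with a nonrandom constant, because $\phi'''$ and $U$ are bounded and $\mu_n1\le1$. Hence \eqref{subg}, \eqref{conc}, and \eqref{loc} give constants $a,r,c>0$, independent of $j$ and $A$, such that
\[
\|\nabla Q(\zeta^M)\|_\infty\le a\lambda,\qquad
\sup_{\|\zeta-\zeta^M\|_2\le2r}\rho_{\max}\{\nabla^2Q(\zeta)\}\le-\tfrac23\rho_*,\qquad
\|\tilde\zeta-\zeta^M\|_2<2r,
\]
outside an event of probability $O(e^{-n\lambda^2/(2\rho^*)}+e^{-cn})$. The first term dominates when $A$ is large.

Put $v=\tilde\zeta-\zeta^M$. The optimality of $\tilde\zeta$ and Taylor's formula give
\[
0\le Q(\tilde\zeta)-Q(\zeta^M)+\lambda\|v\|_1\le(a+1)\lambda\sqrt d\,\|v\|_2-\tfrac13\rho_*\|v\|_2^2 .
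\]
Thus $\|v\|_2\le3(a+1)\sqrt d\,\lambda/\rho_*<\beta_{\min}$ when $A$ is large. Summing over $J$ proves \eqref{goal}. \hfill$\Box$

\section*{Additional results: counterexamples}

Let $q=1$ and $C\equiv2$. Let $T$ take the values $-1,0,1$ with probabilities $w,1-2w,w$. Given $T$, let the $Z_j$ be independent signs with means $b_jT$, where $b_j=b_02^{-j}$ and $b_0>0$ is small. Let $X$ be a fair sign independent of all these variables. There is no censoring, and C1--C3 hold.

Since $TZ_j$ is independent of $(X,Z_j)$,
\[
M_j(\zeta)=E\,\Psi_{b_j}(Z_jU_j^\top\zeta),\qquad \Psi_b(x)=E\{(1+bT)\phi(T-x)\}.
\]
In both designs below, $\Psi_b$ has a unique maximizer $x_b$ for small $b>0$, with $\Psi_b''(x_b)$ bounded away from zero. As $EU_jU_j^\top$ is the identity, it follows that $\zeta_j^M=(0,0,x_{b_j},0)^\top$. Moreover, $\Sigma_j$ and $I_j$ are the identity multiplied by $E\{(1+b_jT)\phi'(T-x_{b_j})^2\}$ and $\Psi_{b_j}''(x_{b_j})$, respectively. So C4 holds, and the irrepresentable condition holds with $K=0$.

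In both designs, $0$ is also a global maximizer of $\Psi_0$. Let $\pi_{n,j}$ be the empirical law of $(T,X,Z_j)$, and let $\pi$ be the population law with $b_j$ replaced by $0$. Both are supported on twelve points. The function $\phi(T-U_j^\top\zeta)-\phi(T)$ has nonpositive mean under $\pi$, and its absolute value is at most $\theta^{-1/2}\|\zeta\|_1$. Hence, for all $\zeta$,
\begin{equation}\label{zero}
Q_j(\zeta)-Q_j(0)\le\theta^{-1/2}\|\pi_{n,j}-\pi\|_1\|\zeta\|_1,\qquad
\|\pi_{n,j}-\pi\|_1\le b_j+O_P(n^{-1/2}).
\end{equation}

\medskip
\noindent{\bf Three tied modes} Take $\theta$ small and $w\in[0.32,0.35]$. Then $\Psi_0''<0$ on the three intervals of radius $\sqrt\theta/2$ around $-1,0,1$. Also $\Psi_0\ge0.30$ at their centers, and $\Psi_0<0.29$ outside their interiors. The middle peak is the highest at $w=0.32$ and the lowest at $w=0.35$, so we can choose $w$ to make the three peaks equally high. At $b=0$, the derivative in $b$ of the height of a peak at $x$ is $w\{\phi(1-x)-\phi(1+x)\}$, which is positive only for the right peak. Thus, for small $b>0$, the maximizer is unique and $x_b\ge1/2$.

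First take $p=1$, $\mathcal O=\{(1,3)\}$, and a constant $\lambda>\theta^{-1/2}$. Since $Q_1(\zeta)-Q_1(0)\le\theta^{-1/2}\|\zeta\|_1$, we always have $\tilde\zeta_1=0$. This contradicts \eqref{claim}, so $\lambda$ must be restricted.

Next take $p=n$, $\lambda=n^{-1/4}$, and $\mathcal O=\{(j,3):j\le p\}$. By \eqref{zero}, $\Pr(\tilde\zeta_p=0)\to1$, whereas the right side of \eqref{claim} tends to zero. Here $\lambda\to0$, $\beta_{\min}\ge1/2$, and C1--C4, B, U(i), and U(ii) all hold. So U(iii) cannot be omitted when $\mathcal O$ grows.

\medskip
\noindent{\bf A single mode} Take $w=1/2$ and $\theta=9$. Then $\Psi_b$ is strongly concave on $[-1,1]$, uniformly in $b$, and decreases away from that interval. Condition U holds because, for every $v$, one of the four equally likely values of $|U_j^\top v|$ is at least $\|v\|_2$. The implicit function theorem gives $x_b\asymp b$.

Let $\lambda=n^{-1/4}$ and $p=n$. For large $n$, choose $j$ with $\lambda<b_j\le2\lambda$. This gene has an effect of order $\lambda$, but \eqref{zero} gives $\Pr(\tilde\zeta_j=0)\to1$. So the requirement $\beta_{\min}\ge A\lambda$ in Theorem~\ref{t2} is sharp up to the value of $A$.

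\end{document}
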